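# Switching Among Melds Without Dwell Time: Pole Shifts and an Exact Local Stability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meld is a square selection of outputs that linearizes a nonlinear system exactly by static feedback. Mizzoni, van Goor, Bazzana and Franchi bounded the state error under switching among melds, provided that the switches respect a dwell time. We show that their controller needs no dwell time once all its poles are moved left by a sufficiently large common amount. The result holds on a compact set where the melds are regular, for references with bounded highest derivatives, and for sufficiently small initial errors and reference mismatches. It covers every switching signal and any mix of relative degrees. It gives invariance from the initial time, and exponential convergence when the references are compatible. For each dwell time, including zero, we also identify the critical shift that separates local exponential stability from loss of uniform stability. Near a set-point, no shift is needed if outputs of equal relative degree have equal Hurwitz gains. For moving references and such gains with real poles, we give an explicit test. A planar 3R manipulator serves as an example.

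## I. Introduction

A plant with $p$ inputs can track only $p$ independent outputs at a time, although many more may be of interest. Mizzoni, van Goor, Bazzana and Franchi [1] therefore keep a *deck* of candidate outputs and switch among *melds*, the selections of $p$ outputs that linearize the plant exactly. Each meld has its own linearizing controller, and an output that stays selected is unaffected by a switch.

The main result of [1], its Theorem 2, bounds the full state. After an initial transient, consecutive switches must be separated by at least

$$\bar\tau=\frac1\alpha\ln\frac{pL^\Theta C(\epsilon+N)}{\epsilon}.\tag{1}$$

Here $C$ and $\alpha$ are the overshoot and decay rate of a single meld, $L^\Theta$ is a Lipschitz constant of the chart changes, $N>0$ bounds the mismatch among the references, and $\epsilon>0$ is a tolerance. The state then stays within a distance of order $C(\epsilon+N)$ of its reference and inside a safe set, provided that this distance fits within the safety margin. The later paper [2] also relies on a dwell time.

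Faster poles can shorten $\bar\tau$, but it remains positive because the analysis pays a Lipschitz factor at every switch. A supervisor driven by external events may be unable to promise any such pause. This raises the question:

> *Can the gains be chosen so that the state stays bounded and safe, however often the meld changes?*

We answer it by writing all the controllers in the chart of one fixed meld. In that chart the error does not jump, and its linearization is a cascade ordered by relative degree. Moving every pole left by $\lambda$ multiplies the free response of each stage by $e^{-\lambda t}$, whatever the switching signal.

We keep the controller of [1] and its regularity and margin assumptions, and we require the feedforward terms to be bounded. Let $e_0$ be the initial error, $N'$ the mismatch of the feedforward terms, and $\bar r$ the largest relative degree. We obtain three guarantees.

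1. *Boundedness and safety without dwell time* (Theorem 3). For all large $\lambda$ and every switching signal, the state error is at most
$$c\lambda^{\bar r-1}\big(e^{-\lambda(t-t_0)/2}e_0+N\big)+cN'/\lambda,$$
and the state never leaves the safe set. This requires the initial value of the bound to be within the safety margin and, if some output has relative degree one, within a further fixed radius. The constant $c$ depends only on the dimension and on Lipschitz constants of the charts.
2. *An exact local threshold* (Theorems 1 and 2). For each dwell time $\tau\ge0$ there is a finite number $\Lambda_\tau$ such that, for compatible references, the loop is locally exponentially stable if $\lambda>\Lambda_\tau$ and not uniformly stable if $\lambda<\Lambda_\tau$. Condition (1) is one sufficient condition for $\Lambda_\tau<0$.
3. *Gains that need no shift* (Theorem 1). Suppose that outputs of equal relative degree have equal Hurwitz gains. At a set-point, arbitrary switching does not change the local decay exponent. For moving references and real poles, one explicit inequality per degree ensures local stability under arbitrary switching.

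The restrictions on the gains, on $e_0$ and on $N'$ are the price of removing the dwell time, so these results do not cover every situation treated in [1]. Proposition 1 shows that restrictions of all three kinds are necessary.

Several ingredients come from earlier work. The triangular shape of maps between Brunovský forms is classical [3], [4], as is the stability of triangular systems under arbitrary switching [5], [6]. We also use exponential weighting [7], Bohl exponents and stability in the first approximation [8], and high-gain scaling [9]. Pole placement was used in [10] to accommodate a prescribed switching frequency. For linear plants, [11] allows arbitrary switching through a choice of controller realizations and resets. The closest precedent we know for our set-point statement is [12], which switches between two first-order visual servo laws. Atlases of linearizing charts appear in [13], [14].

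Section II collects preliminaries, and Section III describes the change of chart between melds. Section IV derives the error dynamics. Section V proves the guarantees, and Section VI applies them to a 3R robot.

## II. Preliminaries

Consider the system

$$\Sigma:\quad \dot x=f(x)+\sum_{j=1}^p g_j(x)u_j,\qquad x\in\mathbb R^n,\tag{2}$$

with smooth vector fields. Norms are Euclidean or induced, $B_\delta(x)$ is a closed ball, and $D=d/dt$.

### A. Exact linearization

Let $y_i=h_i(x)$, $i\in\sigma$, be $p$ smooth outputs, with integers $r_i\ge1$ that sum to $n$. Define

$$\Phi_i=(h_i,L_fh_i,\dots,L_f^{r_i-1}h_i),\qquad A_\sigma=[L_{g_j}L_f^{r_i-1}h_i],\qquad b_\sigma=[L_f^{r_i}h_i],$$

and let $\Phi_\sigma$ stack the maps $\Phi_i$. We call $\sigma$ *regular* on an open set $\mathcal U$ if, on that set,

- $L_{g_j}L_f^mh_i=0$ for all $i\in\sigma$, all $j$ and all $m<r_i-1$;
- $A_\sigma$ is invertible;
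- $\Phi_\sigma$ is a diffeomorphism onto its image, with inverse $\Psi_\sigma$.

In that case $(y_i^{(r_i)})_{i\in\sigma}=b_\sigma+A_\sigma u$; see [3].

### B. Two linear estimates

A piecewise continuous matrix function $F$ *has the bound* $(M,\mu)$ if its transition matrix satisfies $\|T(t,t')\|\le Me^{\mu(t-t')}$ for all $t\ge t'\ge t_0$. The *exponent* of a family of such functions is the infimum of those $\mu$ for which a single $M$ serves the whole family.

**Lemma 1.**

(i) If $F$ has the bound $(M,\mu)$ and $\|\dot\zeta-F\zeta\|\le a\|\zeta\|+b$ on $[t',t]$, then
$$\|\zeta(t)\|\le Me^{(\mu+Ma)(t-t')}\|\zeta(t')\|+Mb\int_0^{t-t'}e^{(\mu+Ma)\theta}\,d\theta .$$

(ii) Let $F$ be $n\times n$ and block lower triangular, with $\|F\|\le K$. A bound for $F$ is a bound for each diagonal block. Conversely, if the diagonal blocks have the bound $(M,\mu)$ and $\mu'>\mu$, then $F$ has a bound $(M',\mu')$, where $M'$ depends only on $n$, $K$, $M$ and $\mu'-\mu$.

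*Proof.* Part (i) is variation of constants followed by Grönwall's inequality. For (ii), the diagonal blocks of $T$ are the transition matrices of the diagonal blocks of $F$. For the converse, conjugate $F$ by $\operatorname{diag}(I,\kappa I,\kappa^2I,\dots)$ with $0<\kappa\le1$. The off-diagonal part then has norm at most $nK\kappa$. Choose $\kappa$ with $MnK\kappa\le\mu'-\mu$ and apply (i) with $b=0$. ∎

## III. Structure of the Melds of a Control System

### A. Deck, melds, safe set

We use the terminology of [1]. A *deck* is a list of smooth outputs $h_1,\dots,h_q$ with relative degrees $r_1,\dots,r_q$. A *meld* is a set $\sigma$ of $p$ indices whose degrees sum to $n$ and whose matrix $A_\sigma$ is invertible. We fix a family $\mathcal M$ of melds, discard the outputs that it never uses, and put $\bar r=\max_i r_i$.

**Assumption 1 (Regularity).** Every $\sigma\in\mathcal M$ is regular on an open set $\mathcal U$ that contains a compact *safe set* $\mathcal K$.

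Smooth maps are Lipschitz on compact subsets of their domains. We let $L^\Phi$, $L^\Psi$ and $L^\Theta$ be Lipschitz constants, common to all $\sigma$ and $i$, of $\Phi_\sigma$ on $\mathcal K$ and of $\Psi_\sigma$ and $\Phi_i\circ\Psi_\sigma$ on $\Phi_\sigma(\mathcal K)$, respectively.

### B. The change of chart

Choose any meld $\sigma_\circ\in\mathcal M$ and call it the *anchor*. Its objects carry the index $\circ$. In the coordinates $z=\Phi_\circ(x)$ and with the input $v=b_\circ+A_\circ u$, the system consists of the chains

$$\dot z_{j,l}=z_{j,l+1},\qquad j\in\sigma_\circ,\quad 0\le l<r_j,\qquad z_{j,r_j}:=v_j .$$

For $0\le m\le r_i$, write $y_i^{(m)}=H_{i,m}(z,v)$. This function is independent of $v$ when $m<r_i$, and affine in $v$ when $m=r_i$.

Put $\partial_{j,l}=\partial/\partial z_{j,l}$, $\partial_{j,-1}=0$ and $\mathcal D=\sum_j\sum_{l<r_j}z_{j,l+1}\partial_{j,l}$. For $m<r_i$ we have $H_{i,m+1}=\mathcal DH_{i,m}$, and therefore

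$$\partial_{j,l}H_{i,m+1}=\mathcal D\,\partial_{j,l}H_{i,m}+\partial_{j,l-1}H_{i,m},\qquad 0\le l\le r_j.\tag{3}$$

Define $U_{ij}=\partial_{j,r_j-r_i}H_{i,0}$ if $r_j\ge r_i$, and $U_{ij}=0$ otherwise. The next lemma is the form of the classical triangular structure that we need.

**Lemma 2.** Under Assumption 1, the following hold for all $i$, all $j\in\sigma_\circ$ and $0\le m\le r_i$.

(i) If $r_j<r_i$, then $\partial_{j,l}H_{i,m}=0$ for all $l$.

(ii) If $r_j\ge r_i$, then $\partial_{j,l}H_{i,m}=0$ for $l>r_j-r_i+m$, and $\partial_{j,r_j-r_i+m}H_{i,m}=U_{ij}$.

(iii) For $\sigma\in\mathcal M$, order the rows and columns of $U_\sigma=[U_{ij}]_{i\in\sigma,j\in\sigma_\circ}$ by decreasing degree. Then $U_\sigma$ is block lower triangular, with one square invertible diagonal block $U_{\sigma,\rho}$ for each degree $\rho$. At interior points of $\mathcal K$, $\|U_\sigma^{\pm1}\|\le pL^\Theta$.

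*Proof.* Suppose that $\partial_{j,l}H_{i,0}\equiv0$ for all $l>l_*$, where $0\le l_*<r_j$. Induction on $m$ in (3) gives, for $m\le\min\{r_i,r_j-l_*\}$,

$$\partial_{j,l}H_{i,m}\equiv0\quad(l>l_*+m),\qquad \partial_{j,l_*+m}H_{i,m}=\partial_{j,l_*}H_{i,0}.\tag{4}$$

If some $\partial_{j,l}H_{i,0}$ is not identically zero, take $l_*$ to be the largest such $l$. Were $m=r_j-l_*$ smaller than $r_i$, then (4) would make $H_{i,m}$ depend on $v_j$, which is impossible. Hence $l_*\le r_j-r_i$.

When $r_j<r_i$, it follows that every $\partial_{j,l}H_{i,0}$ vanishes, and (3) gives (i). When $r_j\ge r_i$, we may apply (4) with $l_*=r_j-r_i$, which gives (ii).

Taking $m=r_i$ shows that $U_{ij}=\partial H_{i,r_i}/\partial v_j$. Thus $U_\sigma=A_\sigma A_\circ^{-1}$ is invertible. Its rows of degree at least $\rho$ are supported on the columns of degree at least $\rho$, so

$$\#\{i\in\sigma:r_i\ge\rho\}\le\#\{j\in\sigma_\circ:r_j\ge\rho\}.$$

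Both sides sum to $n$ over $\rho\ge1$, so equality holds for each $\rho$. The diagonal blocks are therefore square and invertible.

Finally, each nonzero $U_{ij}$ is a partial derivative of a component of $\Phi_i\circ\Psi_\circ$. Hence $|U_{ij}|\le L^\Theta$ at interior points of $\mathcal K$. Exchanging the roles of $\sigma$ and $\sigma_\circ$ bounds the entries of $U_\sigma^{-1}$ in the same way. ∎

## IV. Output Tracking in the Anchor Chart

### A. Reference trajectories and mismatch

Each output has a reference $y_i^d$. Let $\bar y_\sigma^d$ stack the derivatives of $y_i^d$ of orders $0,\dots,r_i-1$, for $i\in\sigma$.

**Assumption 2 (References).** Each $y_i^d$ is of class $C^{r_i}$ on $[t_0,\infty)$, with bounded $r_i$-th derivative. The reference states $\chi_\sigma=\Psi_\sigma(\bar y_\sigma^d)$ are defined, and there is $\delta>0$ with $B_\delta(\chi_\sigma(t))\subset\mathcal K$ for all $\sigma\in\mathcal M$ and $t\ge t_0$.

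The second part is the margin assumption of [1], imposed for every switching signal. Put $z^d=\bar y_\circ^d$ and $v^d=(y_j^{d,(r_j)})_{j\in\sigma_\circ}$. This pair is a trajectory of the chains, so $d_i=y_i^d-h_i(\chi_\circ)$ is of class $C^{r_i}$. Define

$$N=\sup_t\max_i\big\|(d_i,\dot d_i,\dots,d_i^{(r_i-1)})\big\|,\qquad N'=\sup_t\max_i\big|d_i^{(r_i)}\big|.$$

Both are finite. The number $N$ is the compatibility constant of [1], evaluated only at the anchor. The references are *compatible* if $N=0$, in which case $N'=0$ as well.

### B. Control law and switching signals

Give each output a monic real polynomial $P_i$ of degree $r_i$. For a common *shift* $\lambda\in\mathbb R$, define the gains by $P_i(s+\lambda)=\sum_{m=0}^{r_i}k_i^ms^m$. The controller of [1] is

$$u_\sigma=A_\sigma^{-1}\big((w_i)_{i\in\sigma}-b_\sigma\big),\qquad w_i=y_i^{d,(r_i)}+\sum_{m<r_i}k_i^m\big(y_i^{d,(m)}-y_i^{(m)}\big).\tag{5}$$

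It imposes

$$P_i(D+\lambda)(y_i-y_i^d)=0,\qquad i\in\sigma .\tag{6}$$

The equation for output $i$ does not involve the other members of $\sigma$. The seamless tracking of shared outputs established in [1] is therefore retained.

A *switching signal* is a right-continuous map $\sigma(\cdot):[t_0,\infty)\to\mathcal M$ that is piecewise constant, with finitely many switches in bounded intervals. The class $\mathcal S_\tau$ consists of the signals whose switches are at least $\tau$ apart. Thus $\mathcal S_0$ contains all switching signals.

We write $\chi(t)=\chi_{\sigma(t)}(t)$, $e_0=\|x(t_0)-\chi(t_0)\|$ and $\zeta=z-z^d$. Since $\|\chi_\sigma-\chi_\circ\|\le\sqrt pL^\Psi N$, every $x\in\mathcal K$ satisfies

$$\|x-\chi\|\le L^\Psi\big(\|\zeta\|+\sqrt pN\big),\qquad \|\zeta\|\le L^\Phi\big(\|x-\chi\|+\sqrt pL^\Psi N\big).\tag{7}$$

### C. Error dynamics

The error $\zeta$ is continuous at switches. It satisfies $\dot\zeta_{j,l}=\zeta_{j,l+1}$, where $\zeta_{j,r_j}:=v_j-v_j^d$. Substituting $y_i^d=H_{i,0}(z^d)+d_i$ in (6) gives, for $i\in\sigma$,

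$$\sum_jU_{ij}(z)\zeta_{j,r_j}+\sum_{m=0}^{r_i}k_i^m\big[H_{i,m}(z,v^d)-H_{i,m}(z^d,v^d)\big]=\sum_{m=0}^{r_i}k_i^md_i^{(m)}.\tag{8}$$

We abbreviate $U_{\sigma,\rho}(z^d(t))$ to $U_{\sigma,\rho}(t)$.

**Lemma 3.** Suppose that Assumptions 1 and 2 hold, and let $\delta_1=\delta/L^\Psi$.

(i) If $\|\zeta\|<\delta_1$, then $z^d+\zeta$ is the image under $\Phi_\circ$ of an interior point of $B_\delta(\chi_\circ)$.

(ii) For each $\lambda$ there are bounded continuous matrices $F_\sigma^\lambda(t)$ and a constant $K_\lambda>0$ such that, while $\sigma$ is active and $\|\zeta\|<\delta_1$,

$$\|\dot\zeta-F_\sigma^\lambda(t)\zeta\|\le K_\lambda\big(\|\zeta\|^2+N+N'\big).\tag{9}$$

They depend on the references only through $\chi_\circ$.

(iii) Group the chains by decreasing length. Then $F_\sigma^\lambda$ is block lower triangular. Its diagonal block of degree $\rho$ is the first-order form, with state $(\eta,\dots,\eta^{(\rho-1)})$, of

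$$P_i(D+\lambda)\big[U_{\sigma,\rho}(t)\,\eta\big]_i=0,\qquad i\in\sigma,\quad r_i=\rho,\tag{10}$$

where $\eta=(\zeta_{j,0})_{r_j=\rho}$. The matrix $U_{\sigma,\rho}(t)$ has $\rho$ bounded continuous derivatives.

*Proof.* The image of the open ball is an open set containing $z^d$. Its boundary lies in the image of the sphere, which is at distance at least $\delta_1$ from $z^d$. This proves (i).

For (ii), solve (8) for the variables $\zeta_{j,r_j}$ and apply Taylor's theorem on the ball $\|\zeta\|<\delta_1$. The derivatives involved are bounded because $\mathcal K$ is compact and $v^d$ is bounded. The linear part is given by

$$\sum_{m=0}^{r_i}k_i^m\varphi_{i,m}=0,\qquad \varphi_{i,m}:=\sum_j\sum_{l=0}^{r_j}\partial_{j,l}H_{i,m}(z^d,v^d)\,\zeta_{j,l}.\tag{11}$$

By (3), $\dot\varphi_{i,m}=\varphi_{i,m+1}$ for $m<r_i$. This also holds separately for the contribution of each chain.

Let $r_i=\rho$. By Lemma 2, chains shorter than $\rho$ contribute nothing to $\varphi_{i,m}$. The chains of length $\rho$ contribute $[U_{\sigma,\rho}\eta]_i$ to $\varphi_{i,0}$, and hence $D^m[U_{\sigma,\rho}\eta]_i$ to $\varphi_{i,m}$. Solving (11) for the highest derivatives, in order of decreasing degree, gives the triangular form and (10).

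Finally, for $r_j=r_i$ and $m\le r_i$, identity (3) with $l=0$ gives $D^mU_{ij}(z^d)=\partial_{j,0}H_{i,m}(z^d,v^d)$. This is bounded and continuous. ∎

## V. Guarantees on the State Without Dwell Time

We first find how the shift acts on the linearized loop. We then pass to the nonlinear loop, locally for each shift and afterwards uniformly over large shifts.

### A. The critical shift

**Definition 1.** The *critical shift* $\Lambda_\tau$ is the exponent of the family of systems (10) with $\lambda=0$, taken over all degrees $\rho$ and all signals in $\mathcal S_\tau$.

We call the gains *matched* if $P_i$ depends only on $r_i$. In that case we write $Q_\rho(s)=\sum_{m=0}^\rho k_{\rho,m}s^m$ for the polynomial of degree $\rho$. We also put

$$\omega_{\rho,m}=\max_{\sigma\in\mathcal M}\,\sup_t\big\|U_{\sigma,\rho}(t)^{-1}U_{\sigma,\rho}^{(m)}(t)\big\|.$$

**Theorem 1.** Suppose that Assumptions 1 and 2 hold.

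(i) $\Lambda_\tau$ is finite and nonincreasing in $\tau\ge0$. For every $\lambda$, the family $F^\lambda_{\sigma(t)}(t)$, $\sigma(\cdot)\in\mathcal S_\tau$, has exponent exactly $\Lambda_\tau-\lambda$.

(ii) If the first-order form of (6) with $\lambda=0$ has the bound $(C,-\alpha)$ for each meld, then for $\tau>0$
$$\Lambda_\tau\le-\alpha+\tau^{-1}\ln(\sqrt pL^\Theta C).$$

(iii) If the gains are matched and $\chi_\circ$ is constant, then for every $\tau\ge0$ the number $\Lambda_\tau$ is the largest real part of a root of the polynomials $Q_\rho$.

(iv) Suppose that the gains are matched and that all roots of the $Q_\rho$ are real and negative. Then $\Lambda_0<0$ if, for each degree $\rho$,

$$k_{\rho,0}>\sum_{m=1}^{\rho}k_{\rho,m}\,\omega_{\rho,m}.\tag{12}$$

*Proof.* (i) If $K$ bounds the coefficient matrices of (10) at $\lambda=0$, the transition matrices have norms between $e^{-K(t-t')}$ and $e^{K(t-t')}$. Hence $|\Lambda_\tau|\le K$. Monotonicity follows because the classes $\mathcal S_\tau$ are nested.

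Put $\tilde\eta=e^{\lambda t}\eta$. Then

$$P_i(D+\lambda)[U_{\sigma,\rho}\eta]_i=e^{-\lambda t}P_i(D)[U_{\sigma,\rho}\tilde\eta]_i .$$

The state built from $\tilde\eta$ is $e^{\lambda t}$ times a constant invertible linear image of the state built from $\eta$. This map is independent of $\sigma$, so it preserves continuity at switches. The shifted systems (10) therefore have exponent $\Lambda_\tau-\lambda$. Lemmas 1(ii) and 3(iii) transfer this exponent to $F^\lambda$.

(ii) Along the linear system (11) with $\lambda=0$, consider $\varphi_\sigma=(\varphi_{i,m})_{i\in\sigma,\,m<r_i}$. It is the image of $\zeta$ under the Jacobian of $\Phi_\sigma\circ\Psi_\circ$, so its norm is uniformly equivalent to $\|\zeta\|$. While $\sigma$ is active, it evolves with the bound $(C,-\alpha)$.

At a switch to $\sigma'$, it is multiplied by the Jacobian of $\Phi_{\sigma'}\circ\Psi_\sigma$, whose norm is at most $\sqrt pL^\Theta$. An interval of length $h$ contains at most $1+h/\tau$ switches. Since $\sqrt pL^\Theta C\ge1$, multiplying these estimates proves the claim.

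(iii) The matrices $U_{\sigma,\rho}$ are now constant and invertible. Equation (10) with $\lambda=0$ reduces to $Q_\rho(D)\eta=0$ for every meld.

(iv) Fix $\rho$ and drop it from the indices. Write $Q(s)=\prod_{\ell=1}^\rho(s+a_\ell)$ with $a_\ell>0$. For $I\subset\{1,\dots,\rho\}$ and $0\le\beta<\min_\ell a_\ell$, define

$$\eta_I=\prod_{\ell\notin I}(D+a_\ell)\,\eta,\qquad \pi_I=\prod_{\ell\in I}(a_\ell-\beta),\qquad W=\max_{I\ne\emptyset}\pi_I\|\eta_I\| .$$

For nonempty $I$, the operators defining $\eta_I$ are monic and have all the orders $0,\dots,\rho-1$. Hence $W$ is a norm of the state, and it does not depend on $\sigma$.

Leibniz's rule gives $Q(D)(U\eta)=\sum_mU^{(m)}Q^{(m)}(D)\eta/m!$. Moreover, $Q^{(m)}(D)\eta/m!=\sum_{|I|=m}\eta_I$. Thus (10) with $\lambda=0$ implies

$$\|\eta_\emptyset\|\le W\sum_{m=1}^\rho\omega_m\sum_{|I|=m}\pi_I^{-1}.$$

At $\beta=0$ the inner sum equals $k_m/k_0$. By (12) and continuity, some $\beta>0$ makes the double sum at most one. With this $\beta$, we have $\pi_I\|\eta_I\|\le W$ for every $I$, including $I=\emptyset$.

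Let a nonempty $I$ attain the maximum in $W$, and take $\ell\in I$. Since $\dot\eta_I=-a_\ell\eta_I+\eta_{I\setminus\{\ell\}}$, the upper right derivative of $\pi_I\|\eta_I\|$ is at most

$$-a_\ell W+(a_\ell-\beta)W=-\beta W .$$

Hence $W$ decays at rate $\beta$ for every signal. There are finitely many degrees, so $\Lambda_0<0$. ∎

By part (ii), the dwell time (1) gives $\Lambda_{\bar\tau}<0$. The next theorem shows that the sign of $\Lambda_\tau-\lambda$ is what decides local stability.

**Theorem 2 (Threshold).** Suppose that Assumptions 1 and 2 hold, and let $\tau\ge0$.

(i) Let $\lambda>\Lambda_\tau$ and $0<\beta<\lambda-\Lambda_\tau$. There are $c_1,\epsilon_1>0$ such that, if $e_0+N+N'\le\epsilon_1$, then for every signal in $\mathcal S_\tau$ and all $t\ge t_0$,
$$x(t)\in\mathcal K,\qquad \|x(t)-\chi(t)\|\le c_1\big(e^{-\beta(t-t_0)}e_0+N+N'\big).$$
The constants depend on the references only through $\chi_\circ$, and they also serve for every later initial time.

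(ii) Let $\lambda<\Lambda_\tau$ and $N=0$. There is $\epsilon_2>0$ such that, for every $\epsilon>0$, some signal in $\mathcal S_\tau$, some solution and some times $t_2>t_1\ge t_0$ satisfy
$$\|x(t_1)-\chi(t_1)\|\le\epsilon,\qquad \|x(t_2)-\chi(t_2)\|\ge\epsilon_2 .$$

*Proof.* (i) Choose $\beta'$ with $\beta<\beta'<\lambda-\Lambda_\tau$. By Theorem 1(i), the family $F^\lambda$ has a common bound $(M,-\beta')$. Choose $0<R<\delta_1$ with $MK_\lambda R\le\beta'-\beta$. As long as $\|\zeta\|\le R$, inequality (9) and Lemma 1(i) give

$$\|\zeta(t)\|\le Me^{-\beta(t-t_0)}\|\zeta(t_0)\|+MK_\lambda(N+N')/\beta .$$

For small $\epsilon_1\le\delta$, the right side is less than $R$ by (7). Thus $\|\zeta\|$ never reaches $R$. By Lemma 3(i) the solution stays in $\mathcal K$, so it exists for all time. The stated estimate follows from (7).

(ii) Put $g=\Lambda_\tau-\lambda>0$ and $\mu=3g/4$. The family $F^\lambda$ has a common bound $(M,5g/4)$, but no common bound with rate $\mu$. Fix

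$$R=\min\Big\{\frac{\delta_1}{3},\frac{g}{32MK_\lambda}\Big\}.$$

For every $G>1$ there are a signal, times $t_1<t_3$ and a solution $\psi$ of the linear system with $\|\psi(t_3)\|>Ge^{\mu(t_3-t_1)}\|\psi(t_1)\|$. Let $t_2$ maximize $e^{-\mu t}\|\psi(t)\|$ on $[t_1,t_3]$, and scale $\psi$ so that $\|\psi(t_2)\|=R$. Then $t_2>t_1$ and

$$\|\psi(t_1)\|\le R/G,\qquad \|\psi(t)\|\le Re^{-\mu(t_2-t)}\quad(t_1\le t\le t_2).$$

Let $\zeta$ be the nonlinear solution with $\zeta(t_1)=\psi(t_1)$. As long as $t\le t_2$ and $\|\zeta(t)\|\le2Re^{-\mu(t_2-t)}$, inequality (9) gives

$$\begin{aligned}\|\zeta(t)-\psi(t)\|&\le4MK_\lambda R^2\int_{t_1}^te^{5g(t-\theta)/4}e^{-2\mu(t_2-\theta)}\,d\theta\\&\le\frac{16MK_\lambda R^2}{g}\,e^{-2\mu(t_2-t)}\le\frac R2e^{-\mu(t_2-t)}.\end{aligned}$$

This improves the factor $2$ in the assumed bound to $3/2$, so that bound persists up to $t_2$. Consequently $\|\zeta(t_2)\|\ge R/2$. By (7), the state error is at most $L^\Psi R/G$ at $t_1$ and at least $\epsilon_2:=R/(2L^\Phi)$ at $t_2$. It remains to take $G$ large. ∎

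### B. Uniform boundedness

Theorem 2 with $\tau=0$ already removes the dwell time, but it does not say how large a region is covered. Our main result gives a tube radius $S$ and an invariance test of the same form as in [1].

**Theorem 3 (Uniform boundedness without dwell time).** Suppose that Assumptions 1 and 2 hold, and let the $P_i$ be arbitrary monic real polynomials of degrees $r_i$. There are constants $c$, $\lambda_0\ge1$ and $\delta_0\in(0,\infty]$ with the following property. If $\lambda\ge\lambda_0$ and

$$S:=c\lambda^{\bar r-1}(e_0+N)+\frac{cN'}{\lambda}\le\min\{\delta,\delta_0\},$$

then, for every switching signal and all $t\ge t_0$, the solution exists, lies in $\mathcal K$, and satisfies

$$\|x(t)-\chi(t)\|\le c\lambda^{\bar r-1}\big(e^{-\lambda(t-t_0)/2}e_0+N\big)+\frac{cN'}{\lambda}\le S.\tag{13}$$

The constant $c$ depends only on $n$, $L^\Phi$, $L^\Psi$ and $L^\Theta$. The constants $\lambda_0$ and $\delta_0$ depend only on $\Sigma$, the melds, $\mathcal K$ with its Lipschitz constants, the $P_i$ and $\sup\|v^d\|$. If all relative degrees are at least two, then $\delta_0=\infty$.

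*Proof.* In this proof, the constants in $O(\cdot)$ depend only on the data allowed for $\lambda_0$.

*Step 1: scaling.* For $\lambda\ge1$ and $0\le l\le r_j$, put $\hat\zeta_{j,l}=\lambda^{r_j-1-l}\zeta_{j,l}$. Let $\hat\zeta\in\mathbb R^n$ collect the entries with $l<r_j$. Then

$$D\hat\zeta_{j,l}=\lambda\hat\zeta_{j,l+1},\qquad \|\zeta\|\le\|\hat\zeta\|\le\lambda^{\bar r-1}\|\zeta\| .$$

We work in the region $\|\hat\zeta\|<\delta_1$. By Lemma 3(i), the segment from $z^d$ to $z$ then lies in the interior of $\Phi_\circ(\mathcal K)$. The same lemma shows that $\delta_1\le\operatorname{diam}\Phi_\circ(\mathcal K)$. Define

$$\nu=\lambda^{\bar r-1}N+\frac{N'}{\lambda},\qquad \gamma=\begin{cases}\lambda^{-1}&\text{if all }r_i\ge2,\\ \lambda^{-1}+\|\hat\zeta\|&\text{otherwise.}\end{cases}$$

*Step 2: leading terms of (8).* We first show that

$$U_{ij}(z^d+\theta\zeta)-U_{ij}(z^d)=O(\gamma),\qquad 0\le\theta\le1.\tag{14}$$

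The left side is always $O(\|\hat\zeta\|)$. If $r_i\ge2$, Lemma 2 shows that $H_{i,0}$, and hence $U_{ij}$, has zero derivative in the last state coordinate of every chain. All other coordinates of $\zeta$ are at most $\delta_1/\lambda$ in size. The left side is then $O(1/\lambda)$, which proves (14).

For $m<r_i$, integrate the gradient of $H_{i,m}$ along the segment and use

$$\lambda^{r_i-1-m}\zeta_{j,l}=\lambda^{\,l-(r_j-r_i+m)}\hat\zeta_{j,l}.$$

By Lemma 2, only terms with $r_j\ge r_i$ and $l\le r_j-r_i+m$ occur. Those with $l<r_j-r_i+m$ carry a negative power of $\lambda$, and the others have coefficient $U_{ij}$. With (14), this gives

$$\lambda^{r_i-1-m}\big[H_{i,m}(z)-H_{i,m}(z^d)\big]=\sum_{j:\,r_j\ge r_i}U_{ij}(z^d)\,\hat\zeta_{j,r_j-r_i+m}+O(\gamma\|\hat\zeta\|).$$

For $m=r_i$, the bracket in (8) is $O(\|\hat\zeta\|)$. The gains satisfy $k_i^m=\lambda^{r_i-m}\big(\binom{r_i}{m}+O(1/\lambda)\big)$. Dividing (8) by $\lambda$ therefore yields

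$$\sum_jU_{ij}(z)\hat\zeta_{j,r_j}+\sum_{j:\,r_j\ge r_i}U_{ij}(z^d)\sum_{m<r_i}\binom{r_i}{m}\hat\zeta_{j,r_j-r_i+m}=O(\gamma\|\hat\zeta\|)+\hat d_i,\tag{15}$$

where $\hat d_i=\lambda^{-1}\sum_mk_i^md_i^{(m)}$. Take $\lambda_0$ so large that $|k_i^m|\le2\binom{r_i}{m}\lambda^{r_i-m}$ for $\lambda\ge\lambda_0$. Then $|\hat d_i|\le2^{n+1}\nu$.

*Step 3: the limiting cascade.* Let $D\hat\zeta=\lambda E_\sigma(t)\hat\zeta$ be the system obtained from (15) by replacing $U_{ij}(z)$ with $U_{ij}(z^d)$ and the right side with zero. Lemma 2(iii) and (14) give $U_\sigma(z)^{-1}=U_\sigma(z^d)^{-1}+O(\gamma)$. Solving (15) for the variables $\hat\zeta_{j,r_j}$, we obtain

$$\|D\hat\zeta-\lambda E_\sigma(t)\hat\zeta\|\le\lambda\big(K\gamma\|\hat\zeta\|+K_0\nu\big),\tag{16}$$

with $0<K=O(1)$ and $K_0=2^{n+1}n^{3/2}L^\Theta$.

The matrix $E_\sigma(t)$ is block lower triangular, and its norm is bounded in terms of $n$ and $L^\Theta$. In its diagonal block of degree $\rho$, the factor $U_{\sigma,\rho}(t)$ multiplies both the highest derivative and the lower ones, so it cancels. That block consists of copies of the companion matrix of $(s+1)^\rho$, for every $\sigma$ and $t$.

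Apply Lemma 1(ii) in the time variable $\lambda t$. It shows that $\lambda E_{\sigma(t)}(t)$ has a bound $(M,-3\lambda/4)$ for every signal, where $M\ge1$ depends only on $n$ and $L^\Theta$.

*Step 4: invariance.* Enlarge $\lambda_0$ so that $\lambda_0\ge8MK$. Put $\delta_0=\infty$ if all $r_i\ge2$, and $\delta_0=L^\Psi/(4MK)$ otherwise. Let

$$R=\frac{\min\{\delta,\delta_0\}}{2L^\Psi}.$$

While $\|\hat\zeta\|\le R$, we have $MK\gamma\le1/4$. Then (16) and Lemma 1(i) give

$$\|\hat\zeta(t)\|\le Me^{-\lambda(t-t_0)/2}\|\hat\zeta(t_0)\|+2MK_0\nu.\tag{17}$$

Define

$$c=3L^\Psi\big(ML^\Phi(1+\sqrt nL^\Psi)+2MK_0+\sqrt n\big).$$

Since $L^\Phi L^\Psi\ge1$, we have $c\ge1$. Hence $e_0\le S\le\delta$, so $x(t_0)\in\mathcal K$. By (7),

$$\|\hat\zeta(t_0)\|\le\lambda^{\bar r-1}L^\Phi\big(e_0+\sqrt pL^\Psi N\big).$$

The right side of (17) is therefore at most $S/(3L^\Psi)<R$. Thus $\|\hat\zeta\|$ starts below $R$ and never reaches it. The solution stays in $\mathcal K$ and exists for all time. Inserting (17) in the first inequality of (7) gives (13). ∎

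*a) The size of $S$.* The factor $\lambda^{\bar r-1}$ is the usual peaking of a single chain [9]. For the same gains, the overshoot $C$ in [1] is at least of this order. Removing the dwell time therefore does not worsen the order in $\lambda$ of the term in $N$. For compatible references, (13) gives exponential convergence of the whole state.

*b) Blending controllers.* Let $u=\sum_\sigma\theta_\sigma(t)u_\sigma$, with piecewise continuous convex weights. Since $D\hat\zeta$ is affine in $u$, inequality (16) holds with $\sum_\sigma\theta_\sigma E_\sigma$, which has the same diagonal blocks. Theorem 3 thus remains true with $\chi=\chi_\circ$. Continuous weights remove the input jumps, and an output common to all melds of positive weight still obeys (6).

The melds need not even share a safe set.

**Corollary 1.** Suppose that each $\sigma\in\mathcal M$ is regular on a neighborhood of its own compact set $\mathcal K_\sigma$. Let $\chi$ be a trajectory of (2) with bounded continuous input, put $y_i^d=h_i(\chi)$, and fix $\delta>0$. There are $c$ and $\lambda_1$ such that, for each $\lambda\ge\lambda_1$, all sufficiently small $e_0$, and every signal with $B_\delta(\chi(t))\subset\mathcal K_{\sigma(t)}$ for all $t$,

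$$x(t)\in\mathcal K_{\sigma(t)},\qquad \|x(t)-\chi(t)\|\le c\lambda^{\bar r-1}e^{-\lambda(t-t_0)/4}e_0\qquad(t\ge t_0).$$

*Proof.* If such a signal exists, then $\chi$ stays in the compact set $\bigcup_\sigma\mathcal K_\sigma$, so $\|\dot\chi\|\le V$ for some $V>0$. Put $h=\delta/(2V)$. On a window $[t',t'+h]$, use $\sigma(t')$ as the anchor. Throughout the window,

$$B_{\delta/2}(\chi(t))\subset\mathcal K_{\sigma(t')}\cap\mathcal K_{\sigma(t)} .$$

At each time, the proof of Theorem 3 uses only the anchor and the active meld, and only on this ball. There are finitely many pairs of melds. Hence (13) holds on every window with common constants, with margin $\delta/2$ and with $N=N'=0$.

Choose $\lambda_1\ge\lambda_0$ so that $c\lambda^{\bar r-1}e^{-\lambda h/4}\le1$ for all $\lambda\ge\lambda_1$. Each full window then reduces the error by at least the factor $e^{-\lambda h/4}$. The smallness condition on the initial error thus passes from one window to the next, and iteration proves the claim. ∎

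### C. Necessity of the restrictions

**Proposition 1.**

(i) For any two distinct monic Hurwitz polynomials $P,Q$ of equal degree, there is a linear system with two melds, zero references and all $P_i\in\{P,Q\}$, for which $\Lambda_0>0$.

(ii) For every $\theta\in(0,1)$, there is a scalar system with matched gains and compatible references for which $k_{1,0}>\theta\,\omega_{1,1}$ and $\Lambda_0>0$. Thus (12) is sharp in degree one.

(iii) For all $\lambda,N,N'>0$, there are a scalar system, references with these mismatches, and a signal for which $\limsup_{t\to\infty}|x-\chi|\ge N'/(\pi\lambda)-N$.

(iv) When outputs of degree one are allowed, Theorem 3 is false with $\delta_0=\infty$.

*Proof.* In (i) and (iv) we use averaging. If two smooth vector fields alternate for equal times and the period tends to zero, the solutions converge to the solution of the averaged field, uniformly on compact intervals of its existence.

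(i) Let $\rho$ be the common degree and take $\eta^{(\rho)}=u\in\mathbb R^2$. The first meld is $(\eta_1+a\eta_2,\ \eta_2)$, with polynomials $(P,Q)$. Its closed loop is

$$P(D)\eta_1+a(P-Q)(D)\eta_2=0,\qquad Q(D)\eta_2=0 .$$

The second meld is obtained by exchanging the indices $1$ and $2$. On the invariant subspace $\eta_1=\eta_2$, the averaged system has characteristic polynomial $\tfrac12\big(P+Q+a(P-Q)\big)$.

Choose $s_0>0$ with $P(s_0)\ne Q(s_0)$, and then choose $a$ so that $s_0$ is a root. Every bound valid on $\mathcal S_0$ passes to the averaged system, so $\Lambda_0\ge s_0$.

(ii) Take $\dot x=u$ with the three melds $x$, $e^x$ and $e^{-x}$. The anchor is $x$, and all polynomials are $s+k$. Let the references be generated by a smoothed triangular wave $\chi$ for which the mean of $|\dot\chi|$ exceeds $\theta\max|\dot\chi|$. Here $\omega_{1,1}=\max|\dot\chi|$.

For the two exponential melds, (10) with $\lambda=0$ reads $\dot\eta=(-k\mp\dot\chi)\eta$. Switching at the turning points gives $\dot\eta=(-k+|\dot\chi|)\eta$. Any $k$ strictly between $\theta\,\omega_{1,1}$ and the mean of $|\dot\chi|$ proves the claim.

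(iii) Take $\dot x=u$ with two copies of the output $x$ and $P_i(s)=s$. The anchor has reference $0$, and the other meld has reference $N\sin\omega t$, where $\omega=N'/N$. Activate the latter when $\cos\omega t>0$. Then

$$\dot x=-\lambda x+\mathbf 1_{\{\cos\omega t>0\}}\big(N'\cos\omega t+\lambda N\sin\omega t\big).$$

The forcing has mean $N'/\pi$. Hence $x$ tends to a periodic solution with mean $N'/(\pi\lambda)$, while $|\chi|\le N$.

(iv) Let $\phi$ be smooth with bounded derivative and $\phi(s)=s^2$ on $[-3,3]$. Put $\phi_\kappa(s)=\kappa\phi(s/\kappa)$ for small $\kappa>0$. Take $\dot x=u\in\mathbb R^2$ with the melds

$$(x_1+\phi_\kappa(x_2),\ x_2),\qquad (x_1,\ x_2+\phi_\kappa(x_1)).$$

Use zero references, $P_i(s)=s$, $\mathcal K=B_1(0)$ and $\delta=1$. The Lipschitz constants, and hence $c$, can be taken independent of $\kappa$.

At $x=(2\kappa,2\kappa)$, the two closed-loop fields are $\pm\lambda(2\kappa,-2\kappa)$. This point is therefore an equilibrium of their average. Fast alternation keeps the solution near it for an arbitrarily long time, so (13) fails for every $\lambda>0$. Yet $S=2\sqrt2\,c\kappa\le\delta$ for small $\kappa$. ∎

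## VI. Example with a 3R Robot

Consider the planar arm of [1]. It has joint angles $q_1,q_2,q_3$, link lengths $l_1,l_2,l_3$, and grippers at the midpoint of the second link and at the tip. Their positions are $p_{G_1}$ and $p_{G_2}$. All outputs have relative degree two, and [1] uses the polynomial $s^2+15s+15$ for each of them. These gains are matched.

Let $J_\sigma(q)$ be the Jacobian of the selected outputs. We use four melds.

| Meld | $\det J_\sigma$, up to sign |
|---|---|
| $\{q_1,q_2,q_3\}$ (anchor) | $1$ |
| $\{q_3,p_{G_1}\}$ | $\tfrac12l_1l_2\sin q_2$ |
| $\{q_2,p_{G_2}\}$ | $l_3\big(l_1\sin(q_2+q_3)+l_2\sin q_3\big)$ |
| $\{q_1,p_{G_2}\}$ | $l_2l_3\sin q_3$ |

We omit the selection $\{q_2,p_{G_1}\}$, also listed in [1], because none of its outputs depends on $q_3$ and its Jacobian is singular.

Let $\mathcal K$ be the product of a closed velocity ball and a small closed ball around a configuration with $q_2=q_3=\pi/3$. Then Assumption 1 holds, and $U_{\sigma,2}(t)=J_\sigma(q^d(t))$. We take references that satisfy Assumption 2 and keep $\lambda=0$.

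*a) Set-points.* For constant $q^d$, Theorem 1(iii) gives

$$\Lambda_0=-\tfrac12\big(15-\sqrt{165}\big)\approx-1.077\ \mathrm{s}^{-1}.$$

For small initial errors and mismatches, Theorem 2 applies to every switching signal, with any rate $\beta<|\Lambda_0|$. In comparison, $L^\Theta\ge1$, $C\ge1$ and $\alpha\le|\Lambda_0|$, so (1) asks for a dwell time of at least $(\ln3)/|\Lambda_0|>1$ s.

*b) Moving references.* The poles are real, and (12) becomes

$$15\max_\sigma\sup_t\|J_\sigma^{-1}\dot J_\sigma\|+\max_\sigma\sup_t\|J_\sigma^{-1}\ddot J_\sigma\|<15 .$$

For example, let the arm sweep about its base with $q_2^d,q_3^d$ constant, $|\dot q_1^d|\le V_1$ and $|\ddot q_1^d|\le V_2$. For each gripper meld,

$$J_\sigma(q^d)=\operatorname{diag}\big(1,\operatorname{Rot}(q_1^d)\big)\,J_\sigma(0,q_2^d,q_3^d),$$

where $\operatorname{Rot}$ is a planar rotation. Let $\kappa$ be the largest condition number of these Jacobians. Then $\omega_{2,1}\le\kappa V_1$ and $\omega_{2,2}\le\kappa(V_1^2+V_2)$. The original gains thus give the local guarantee of Theorem 2(i), with no dwell time, whenever

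$$\kappa\big(15V_1+V_1^2+V_2\big)<15 .$$

## VII. Discussion

For Hurwitz gains and compatible references, a change of chart does not by itself destabilize the linearized loop. By Theorem 1(iii), instability requires unequal gains within one degree or a moving reference. Proposition 1 shows that either can suffice, and Theorem 1(i) shows that a finite common shift overcomes both.

The analysis assumes an exact model, full state feedback and no zero dynamics. Large shifts increase the control effort and, when $\bar r\ge2$, reduce the initial error and mismatch $N$ that Theorem 3 tolerates. Theorem 2 leaves the boundary case $\lambda=\Lambda_\tau$ undecided. In general, $\Lambda_\tau$ is the growth exponent of a switched linear system, and we give no closed formula for it beyond Theorem 1(iii).

## VIII. Conclusions

A sufficiently large common pole shift can replace the dwell time in the boundedness theorem of [1]. For regular melds, bounded feedforward terms, and small enough initial error and mismatch, the state remains safe under every switching signal. It converges exponentially to a tube whose radius vanishes for compatible references. The shift needed for local stability is characterized exactly, apart from the boundary case, and matched Hurwitz gains need no shift at a set-point.

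**Future directions.** (1) Melds with zero dynamics. (2) Input saturation. (3) Sharpness of (12) in higher degrees, and an analogue for complex poles.
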